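\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}

\title{Worst-Case Tail Bounds for\\ Probabilistic Work and Span Recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the tails of the work and span of a randomized divide-and-conquer algorithm from two facts about its splits. On an input of size $x$, the largest subproblem has expected size at most $m(x)$, where $m(x)/x$ is non-decreasing. The weights $g(\cdot)$ of the subproblems add up to at most $g(x)$. Tassarotti extended Karp's bound $(m(x)/x)^w$ to this setting at the price of a factor $g(x)$, which is usually $x$.

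We remove the dependence on this factor for all non-decreasing tolls (for the work, tolls per unit of weight). For the span, the factor becomes $1$ after a change in the deterministic recurrence that sets the threshold. For the work, the threshold is unchanged and the factor becomes an explicit function of $m(x)/x$, which is best possible over all weights and tolls. We then take $g(x)=x$, $m(x)=\alpha x$ and independent recursive calls, and find the worst possible tail for every such toll, size and threshold. For the work, our upper and lower bounds agree up to a factor depending only on $\alpha$. For the span the same holds when $\alpha<3/4$, and the answer involves an entropy determined by the toll. When $\alpha\ge3/4$ we determine the coefficient of this entropy, which begins to vary at $\alpha=3/4$.
\end{abstract}

\section{Introduction}

A randomized divide-and-conquer algorithm turns an input $z$ of size $x$ into random subproblems $h_1(z),\dots,h_n(z)$ of sizes $X_1,\dots,X_n\le x$. It stops on inputs of size at most $d$. If the recursive calls run in parallel, its work and span obey
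\begin{align}
W(z)&\le a(x)+\sum_{i=1}^n W(h_i(z)),\label{eq:W}\\
S(z)&\le b(x)+\max_{1\le i\le n}S(h_i(z)),\label{eq:S}
\end{align}
where $a$ and $b$ are the tolls paid by one call. The law of the split may depend on $z$ in a way that is hard to describe, so one would like tail bounds that use very little of it.

Karp~\cite{Karp} gave such a bound for $n=1$, and Tassarotti~\cite{Tas} extended it to all $n$. The hypotheses of the extension are that, whenever $x>d$,
\begin{equation}\label{eq:hyp}
\E\big[\max_i X_i\big]\le m(x)\qquad\text{and}\qquad \sum_i g(X_i)\le g(x)\ \text{ almost surely}.
\end{equation}
Here $\alpha(y)=m(y)/y$ is non-decreasing on $(d,\infty)$ with values in $[0,1]$. The weight $g\ge0$ is non-decreasing and is positive on $(d,\infty)$. Throughout the paper, $b$ is non-decreasing and vanishes on $[0,d]$, base cases cost nothing, and the recursion from each input has bounded depth. We write the work toll as $a=gb$, so for the work $b$ is the toll per unit of weight. We say that $u$ \emph{solves} $(b,m)$ if $u\ge0$ and $u(y)\ge b(y)+u(m(y))$ for all $y>d$.

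\begin{thm}[Tassarotti~\cite{Tas}]\label{thm:old}
Assume \eqref{eq:hyp} with $g\ge1$ on $(d,\infty)$. Let $u$ solve $(b,m)$, with $b$ and $u$ continuous and $u$ strictly increasing above $d$. For positive integers $w$,
\[
\Pr[S(z)>u(x)+wb(x)]\le g(x)\alpha(x)^w,\qquad
\Pr[W(z)>g(x)u(x)+wa(x)]\le g(x)\alpha(x)^w .
\]
\end{thm}

The work bound in~\cite{Tas} also permits a second weight function on its right side. Karp's theorem is the case $n=1$, $g=1$. With several calls one normally has $g(x)=x$. For constant $\alpha$, Theorem~\ref{thm:old} then says nothing until $w$ has order $\log x$. For example, it cannot show that a span with linear toll is $O(x)$ with constant probability.

Later methods~\cite{Wang,Sun} improve on Karp's bounds for additive costs. They need more information, namely the law of the split or bounded differences of the expected cost, and they do not treat maxima. To our knowledge, Theorem~\ref{thm:old} is still the best bound available from \eqref{eq:hyp} alone. We improve it in two ways:
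\begin{itemize}
\item Under the same hypotheses, we eliminate the factor $g(x)$. This needs neither continuity nor independence of the recursive calls.
\item In the most common case, we compute the worst tail that the hypotheses allow, by proving upper and lower bounds for every toll.
\end{itemize}

The first improvement consists of the next two theorems.

\begin{thm}\label{thm:span}
Assume \eqref{eq:hyp}. Let $\mu\ge0$ satisfy $\mu(y)g(\mu(y))\ge m(y)g(y)$ for $y>d$, and let $v$ solve $(b,\mu)$. For $x>d$ and integers $w\ge0$,
\[
\Pr[S(z)>v(x)+wb(x)]\le\alpha(x)^w .
\]
\end{thm}

For $g(y)=y$ one simply replaces $m(y)$ by $\mu(y)=\sqrt{y\,m(y)}$ in Karp's recipe. We prove a more general statement, Theorem~\ref{thm:general}, which also contains the span bound of Theorem~\ref{thm:old}.

\begin{thm}\label{thm:work}
For $0<\alpha<1$ put $j=\lceil\alpha/(1-\alpha)\rceil$ and $\Gamma(\alpha)=1/(j(1-\alpha)\alpha^j)$. Then $\Gamma(\alpha)\le e/\alpha$. Assume \eqref{eq:hyp}, and let $u$ solve $(b,m)$. For $x>d$ with $0<\alpha(x)<1$, and integers $w\ge0$,
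\[
\Pr[W(z)>g(x)u(x)+wa(x)]\le\Gamma(\alpha(x))\,\alpha(x)^w .
\]
For each value $\alpha$ of $\alpha(x)$ and each $w>j$, no smaller constant is valid for all $n$, $g$, $b$ and $u$, even if the calls are independent.
\end{thm}

For the second improvement, fix $0<\alpha<1$. An \emph{$\alpha$-recurrence} is one with independent calls that satisfies \eqref{eq:hyp} with $d=1$, $g(y)=y$ and $m(y)=\alpha y$. Given $b$, let $p_W(x,r)$ and $p_S(x,r)$ be the suprema of $\Pr[W(z)>r]$ and $\Pr[S(z)>r]$ over all $\alpha$-recurrences and inputs of size $x$. As in~\cite{Tas}, sizes are real and the law of a split may depend on the whole input.

Put $\lambda=\ln(1/\alpha)$ and $k=\lceil1/\alpha\rceil-1$. Let $K$ be the random variable on $\{k,k+1\}$ with $\E[1/K]=\alpha$, and set
\[
\eta=\E[\ln K],\qquad I(x)=\int_0^x\frac{b(y)}{y}\,dy .
\]
By Jensen's inequality $\eta\ge\lambda$, with equality only when $1/\alpha$ is an integer.

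\begin{thm}\label{thm:sharpwork}
There are $c,C>0$, depending only on $\alpha$, such that for every $b$, every $x$ with $b(x)>0$ and every $r$,
\[
cG\le p_W(x,r)\le CG,\qquad\text{where } G=\min\big\{1,\ \alpha^{(r-xI(x)/\eta)/a(x)}\big\}.
\]
\end{thm}

The span also depends on how the growth of $b$ is spread across scales. For integers $j\ge0$ put
\[
y_j=xe^{-j},\qquad \pi_j=\frac{b(y_j)-b(y_{j+1})}{b(x)} .
\]
The $\pi_j$ form a probability vector. Let $\Ent=\sum_j\pi_j\ln(1/\pi_j)$ be its entropy, and define
\[
F_\kappa=\min\Big\{1,\ \exp\Big(\frac{2I(x)-\lambda r}{b(x)}-\frac{\Ent}{\kappa}\Big)\Big\}.
\]

\begin{thm}\label{thm:sharpspan}
The following hold for every $b$, every $x$ with $b(x)>0$ and every $r$. The constants $c,C>0$ depend only on $\alpha$ and $\kappa$.
\begin{enumerate}
\item[(a)] For every $\alpha$, $p_S(x,r)\le CF_1$. If $\alpha<3/4$, then also $p_S(x,r)\ge cF_1$.
\item[(b)] If $\alpha\ge3/4$, let $\kappa_*$ be the root in $(1/2,1]$ of $2\alpha-1+(1-\alpha)4^{-\kappa}=\alpha^{1+\kappa}$. Then $p_S(x,r)\ge cF_\kappa$ for $1/2\le\kappa<\kappa_*$, and $p_S(x,r)\le CF_\kappa$ for $\kappa_*<\kappa\le1$.
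\end{enumerate}
\end{thm}

Here $\kappa_*=1$ at $\alpha=3/4$ and $\kappa_*<1$ beyond it. Since $\Ent\le\ln\lceil\ln x\rceil$, the gap left for $\alpha\ge3/4$ is at most a factor $(\log x)^{o(1)}$. The gap is constant for tolls equal to a fixed power of $y$ on $(1,\infty)$, because their entropy is bounded. In particular, for the unit toll $p_S(x,r)$ has order $\min\{1,x^2\alpha^r\}$. This shows that Theorem~\ref{thm:span} would be false with $u$ in place of $v$.

We begin by recasting Karp's argument in terms of paths (\S\ref{sec:karp}). We then treat span recurrences (\S\ref{sec:span}) and work recurrences (\S\ref{sec:work}), give examples (\S\ref{sec:ex}), and close with related work and the origins of our tools (\S\ref{sec:related}).

\section{Karp's method along paths}\label{sec:karp}

We use the model of~\cite{Tas}. The vector $(h_1(z),\dots,h_n(z))$ has a discrete law, and costs are non-negative. Inequalities \eqref{eq:W} and \eqref{eq:S} mean stochastic domination. On their right sides, given $h_i(z)=z_i$ for all $i$, the $i$th term has the law of $W(z_i)$ or $S(z_i)$. The calls are \emph{independent} if these terms are conditionally independent. A missing subproblem is represented by one of size $0$. ``Induction on $z$'' means induction on the maximal depth of the recursion from $z$.

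Karp's proof propagates an explicit tail function through the recurrence. We instead bound the cost by that of the worst sequence of sizes in a deterministic family. The lemma below is a form of Ville's maximal inequality~\cite{Ville}.

Let $\varphi$ be positive on $(d,\infty)$, let $\alpha:(d,\infty)\to[0,1]$ be non-decreasing, and suppose that every input of size $x>d$ satisfies
\begin{equation}\label{eq:phi}
\E\Big[\sum_{i:X_i>d}\varphi(X_i)\Big]\le\alpha(x)\varphi(x).
\end{equation}
For $R\ge\varphi(x)$, an \emph{$R$-path from $x$} is a sequence $x=x_0\ge\dots\ge x_T>d$ with
\[
\varphi(x_t)\le R\prod_{s<t}\alpha(x_s)\qquad(0\le t\le T).
\]
Let $V(x,R)$ be the supremum of $\sum_t b(x_t)$ over these paths.

\begin{lemma}\label{lem:path}
Under \eqref{eq:phi}, $\Pr[S(z)>V(x,R)]\le\varphi(x)/R$.
\end{lemma}

\begin{proof}
We use induction on $z$. Note that $V(x,R)\ge b(x)$. We may assume that $V(x,R)$ is finite. We may also assume $\alpha(x)>0$, since otherwise all subproblems are base cases.

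Put $R'=R\alpha(x)$, and consider a subproblem $z'$ of size $y$. If $y\le d$, then $S(z')$ cannot exceed $V(x,R)-b(x)$. If $y>d$, we claim that
\[
\Pr[S(z')>V(x,R)-b(x)]\le\varphi(y)/R'.
\]
This is trivial when $\varphi(y)>R'$. Otherwise, prefixing $x$ to an $R'$-path from $y$ gives an $R$-path from $x$. Hence $V(x,R)-b(x)\ge V(y,R')$, and the induction hypothesis applies. The union bound and \eqref{eq:phi} now give the bound $\alpha(x)\varphi(x)/R'=\varphi(x)/R$.
\end{proof}

\section{Span Recurrences}\label{sec:span}

To use Lemma~\ref{lem:path}, we compare each path with the iterates of one map.

\begin{thm}\label{thm:general}
Assume \eqref{eq:phi}. Let $\psi\ge0$ be non-decreasing on $[0,\infty)$. On $(d,\infty)$, let it be strictly increasing and at most $\varphi$. Suppose that $\mu\ge0$ satisfies $\psi(\mu(y))\ge\alpha(y)\psi(y)$ for $y>d$, and that $v$ solves $(b,\mu)$. For $x>d$ and integers $w\ge0$,
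\[
\Pr[S(z)>v(x)+wb(x)]\le\frac{\varphi(x)}{\psi(x)}\,\alpha(x)^w .
\]
\end{thm}

\begin{proof}
If $\alpha(x)=0$ then $S(z)\le b(x)\le v(x)$. Otherwise put $R=\psi(x)\alpha(x)^{-w}$. The claim is trivial if $R<\varphi(x)$. By Lemma~\ref{lem:path}, it therefore suffices to show that every $R$-path from $x$ costs at most $v(x)+wb(x)$.

We show by induction on $t$ that $x_{w+t}\le\mu^t(x)$ whenever $w+t\le T$, where $\mu^t$ is the $t$th iterate. The first $w$ factors $\alpha(x_s)$ are at most $\alpha(x)$, so
\[
\psi(x_{w+t})\le\varphi(x_{w+t})\le\psi(x)\prod_{s<t}\alpha(x_{w+s})
\le\psi(x)\prod_{s<t}\alpha(\mu^s(x))\le\psi(\mu^t(x)).
\]
Since $x_{w+t}>d$, the monotonicity of $\psi$ gives $x_{w+t}\le\mu^t(x)$. Thus the first $w$ terms of the path cost at most $wb(x)$. The others cost at most $\sum_{0\le t\le T-w}b(\mu^t(x))\le v(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:span}]
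We have $\sum_iX_ig(X_i)\le g(x)\max_iX_i$. So \eqref{eq:hyp} implies \eqref{eq:phi} with $\varphi(y)=yg(y)$. Take $\psi=\varphi$.
\end{proof}

If $g\ge1$ above $d$, the choice $\psi(y)=y$, $\mu=m$ gives the span bound of Theorem~\ref{thm:old} instead.

\paragraph{Recursion trees.}
The rest of this section proves Theorem~\ref{thm:sharpspan}. The \emph{recursion tree} of an $\alpha$-recurrence is generated by splitting its nodes independently. A node is \emph{internal} if its size exceeds $1$. By induction on $z$, the variables $S(z)$ and $W(z)$ are stochastically dominated by the span and work of this tree, so we may assume they equal them.

For one split write
\[
s_i=X_i/x,\qquad M=\max_is_i,\qquad \xi_i=s_i^2/\alpha .
\]
Then $\sum s_i\le1$, $\sum s_i^2\le M$ and $\E M\le\alpha$. In a tree whose root has size $x$, give a node of size $y$ and depth $t$ the label
\[
\theta=\alpha^{-t}(y/x)^2 .
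\]

Define $\gamma(\kappa)=\alpha^{-1-\kappa}\E[K^{-1-2\kappa}]$, a convex function of $\kappa$. If $k\ge2$, then $\gamma(1)\le1/(\alpha k^2)\le(k+1)/k^2<1$. If $k=1$, that is, if $\alpha\ge1/2$, then
\[
\gamma(\kappa)=\frac{2\alpha-1+(1-\alpha)4^{-\kappa}}{\alpha^{1+\kappa}},\qquad
1-\gamma(1)=\frac{(1-\alpha)(3/4-\alpha)}{\alpha^2}.
\]
In this case $\gamma(1/2)=(1-\frac32(1-\alpha))/\alpha^{3/2}<1$ by Bernoulli's inequality. So $\gamma(1)<1$ for all $\alpha<3/4$. For $\alpha\ge3/4$, the root $\kappa_*$ exists and is unique, with $\gamma<1$ on $[1/2,\kappa_*)$ and $\gamma>1$ on $(\kappa_*,1]$.

Finally, put $J=\sum_jj\pi_j=\sum_{j\ge1}b(y_j)/b(x)$. Since $b$ is monotone,
\begin{equation}\label{eq:J}
J\le I(x)/b(x)\le J+1 .
\end{equation}

\paragraph{The upper bound.}
The argument of Lemma~\ref{lem:path} controls the largest label on a path. The entropy term comes from a stronger fact: the \emph{sum} of the labels has a tail of the same order. Let $\Psi(z)$ be the maximum of $\sum_t\theta_t^\kappa$ over paths of internal nodes that start at the root, with $\Psi=0$ for base cases.

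\begin{lemma}\label{lem:sum}
Suppose that $\kappa=1$, or that $\alpha>3/4$ and $\kappa_*<\kappa<1$. There is $A=A(\alpha,\kappa)$ such that every $\alpha$-recurrence satisfies $\Pr[\Psi(z)>r]\le(A/r)^{1/\kappa}$ for all $r>0$.
\end{lemma}

\begin{proof}
For suitable $B>0$ and $A\ge B+1$, we prove by induction on $z$ that
\[
\Pr[\Psi(z)>r]\le f(r):=\Big(\frac{A}{r+B}\Big)^{1/\kappa}\qquad(r\ge0).
\]
We may assume that $z$ is internal and $r+B>A$, so $r>1$. We have $\Psi(z)=1+\max_i\xi_i^\kappa\Psi(h_i(z))$. Given the split, let $p_i$ be the probability that $\xi_i^\kappa\Psi(h_i(z))>r-1$. The induction hypothesis gives
\begin{equation}\label{eq:pi}
p_i\le\xi_i\Big(\frac{A}{r-1+B\xi_i^\kappa}\Big)^{1/\kappa}.
\end{equation}

\emph{Case $\kappa=1$.} Set
\[
B=\frac2{1-\alpha},\qquad A=\frac{16B^2}{\alpha},\qquad \eps=\frac BA,\qquad P=\frac{A}{\alpha(r-1)+B}.
\]
The denominator of $P$ equals $\alpha(r+B)+2-\alpha$. Hence $P<1/\alpha$, $8\eps P\le1$, and
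\begin{equation}\label{eq:target}
f(r)=\frac{\alpha P}{1-(2-\alpha)P/A}\ge\alpha P+\frac{\alpha P^2}{A}=\alpha P+16\eps^2P^2 .
\end{equation}
Each $s_i$ either equals $M$ or is at most $\min\{M,1-M\}$, so $s_i(1-s_i)\le M(1-M)$. By \eqref{eq:pi},
\[
p_i\le\frac{Ps_i^2}{1-\eps P(1-s_i^2)}\le Ps_i^2\big(1+4\eps P(1-s_i)\big)\le s_iQ,
\qquad Q:=PM\big(1+4\eps P(1-M)\big).
\]
We claim that
\begin{equation}\label{eq:claim}
1-\prod_i(1-p_i)\le PM+16\eps^2P^2 .
\end{equation}
We may assume $PM<1$. Divide the $s_i$ into two groups by adding each in turn to the group with the smaller sum. The two sums then differ by at most $M$. So they are at most $\sigma$ and $1-\sigma$ for some $\sigma\in[1/2,(1+M)/2]$. Since $4\eps P\le1/2$,
\[
(1-\sigma)Q\le\sigma Q\le\Big(1-\frac{1-M}2\Big)PM\Big(1+\frac{1-M}2\Big)<1 .
\]
A union bound within each group shows that $\prod_i(1-p_i)\ge(1-\sigma Q)(1-(1-\sigma)Q)$. Using $\sigma(1-\sigma)\ge(1-M)/4$ and $Q\ge PM$, we bound the left side of \eqref{eq:claim} by
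\[
Q-\sigma(1-\sigma)Q^2\le PM+P^2(1-M)M(4\eps-M/4)\le PM+16\eps^2P^2 .
\]
This proves \eqref{eq:claim}. By independence, its left side has expectation $\Pr[\Psi(z)>r]$. So \eqref{eq:target} completes the step.

\emph{Case $\kappa_*<\kappa<1$.} Write $\gamma=\gamma(\kappa)>1$ and $\Delta=1-\E\sum_i\xi_i\ge0$. We first show that
\begin{equation}\label{eq:moment}
\E\sum_i\xi_i^{1+\kappa}\ge\gamma-10\Delta .
\end{equation}
Put $q=1+2\kappa\in[2,3]$ and $D=M-\sum s_i^2\ge0$. Jensen's inequality, with weights $s_i$ and the remaining weight placed at $0$, gives
\[
\sum_i s_i^{1+q}\ge(M-D)^q\ge M^q-3D .
\]
Let $\ell$ be the affine function that agrees with $t^q$ at $1/2$ and $1$. Its slope lies in $(0,2]$, and $\ell(\alpha)=\E[K^{-q}]$. If $M\le1/2$, then $M^q\ge\ell(M)$. If $M>1/2$, then
\[
D\ge M-M^2-(1-M)^2=(2M-1)(1-M).
\]
Since $(t^q)''\le6$ on $[0,1]$, in this case $\ell(M)-M^q\le3(M-\frac12)(1-M)\le2D$. In both cases $\sum s_i^{1+q}\ge\ell(M)-5D$. Now $\E D\le\alpha\Delta$ and $\E M\ge\alpha-\alpha\Delta$, so $\E\sum s_i^{1+q}\ge\ell(\alpha)-7\alpha\Delta$. Dividing by $\alpha^{1+\kappa}$ and using $\alpha>3/4$ gives \eqref{eq:moment}.

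Take $B=2/(\gamma-1)$ and $A\ge2(B+1)$. Put $R=r+B>A$ and $\delta_i=(B\xi_i^\kappa-B-1)/R$. Then $|\delta_i|\le(B+1)/R\le1/2$, and \eqref{eq:moment} gives $\E\sum\xi_i\delta_i\ge(1-10B\Delta)/R$. By \eqref{eq:pi}, the union bound and Taylor's theorem,
\[
\frac{\Pr[\Psi(z)>r]}{f(r)}\le\E\sum_i\xi_i(1+\delta_i)^{-1/\kappa}
\le1-\Delta-\frac{1-10B\Delta}{\kappa R}+\frac{C'}{R^2},
\]
where $C'$ depends only on $B$. The right side is at most $1$ if we also take $A\ge\max\{20B,C'\}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:sharpspan}]
Take a path of internal nodes, with sizes $x=x_0\ge x_1\ge\cdots$, whose cost is $S(z)$. Let $t_j$ be its last index with $x_t>y_{j+1}$. Since $b(x_t)\le b(x)\sum_{j:\,y_{j+1}<x_t}\pi_j$, we have
\[
S(z)\le b(x)\sum_j\pi_j(t_j+1).
\]
Put $\vartheta_j=(\alpha^{-t_j}e^{-2j})^\kappa$. Every $j$ with $t_j=t$ satisfies $e^{-j}<e\,x_t/x$. Summing a geometric series for each $t$ gives
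\[
\sum_j\vartheta_j\le\frac{e^{2\kappa}}{1-e^{-2\kappa}}\sum_t\theta_t^\kappa\le12\,\Psi(z).
\]
By Jensen's inequality,
\[
\kappa\Big(\lambda\sum_j\pi_jt_j-2J\Big)+\Ent=\sum_{j:\,\pi_j>0}\pi_j\ln\frac{\vartheta_j}{\pi_j}\le\ln(12\,\Psi(z)).
\]
So $S(z)>r$ implies $(12\Psi(z))^{1/\kappa}>\alpha\exp(\lambda r/b(x)-2J+\Ent/\kappa)$. Now apply Lemma~\ref{lem:sum} and \eqref{eq:J}.
\end{proof}

\paragraph{The lower bound.}
We use two kinds of step, both of which satisfy $\E M=\alpha$. A node of size $y$ that \emph{waits} has one child of size $y$ with probability $\alpha$, and none otherwise. A node that \emph{divides} draws a fresh copy of $K$ and has $K$ children of size $y/K$. At most $n=k+1$ calls are needed.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:sharpspan}]
It suffices to prove $p_S(x,r)\ge cF_\kappa$ whenever $1/2\le\kappa\le1$ and $\gamma=\gamma(\kappa)<1$. Set
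\[
\Lambda=n^2\exp\Big(\frac{\lambda r}{b(x)}-2J+\frac{\Ent}{\kappa}\Big),\qquad
\tau(y)=\Lambda\Big(\sum_{j:\,y_j\le y<ny_j}\pi_j\Big)^{1/\kappa}.
\]
An input records its size $y$ and its depth, and hence its label $\theta$. An internal node waits if $\theta<\tau(y)$ and divides otherwise. Call a node \emph{final} if its size lies in $(0,1]$.

\emph{A path to a final node costs more than $r$.} If $\pi_j>0$, then $1<y_j\le x$. Let $t_j$ now be the last index on the path with $x_t\ge y_j$. That node divides, and its size is less than $ny_j$. Its label is therefore at least $\Lambda\pi_j^{1/\kappa}$, and so
\[
\alpha^{-t_j}>\Lambda\pi_j^{1/\kappa}e^{2j}/n^2 .
\]
Since $b(x_t)\ge b(x)\sum_{j:\,y_j\le x_t}\pi_j$, the path costs at least $b(x)\sum_j\pi_jt_j$. This exceeds $r$ by the choice of $\Lambda$.

\emph{The probability of reaching a final node.} Define a Markov chain on nodes, with expectation $\E^*$, that stops at the first time $T$ at which it is final. From a waiting node it moves to the child with certainty. From a dividing node it moves to a child, with the law of $K$ reweighted by the density $1/(\alpha K)\le2$. The chain waits finitely often at each size, and $K\ge2$ has positive probability, so $T<\infty$ almost surely. Put
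\[
Z=\theta_T+2\sum_{t<T\text{ dividing}}\theta_t .
\]

For a node with label $\theta$, let $\theta U_N$ be the probability that its subtree contains a final node within $N$ levels. Write $U'$ for $U_{N-1}$ at a child. A final node has $U_N=1/\theta$, an internal node has $U_0=0$, and a waiting node has $U_N=U'$. At a dividing node each child has label $\theta/(\alpha K^2)$. The inequality $1-(1-p)^K\ge Kp/(1+Kp)$ then gives
\[
U_N\ge\E\Big[\frac{U'/(\alpha K)}{1+\theta U'/(\alpha K)}\Big]\ge\E^*\Big[\frac{U'}{1+2\theta U'}\Big].
\]
The map $U\mapsto U/(1+2\theta U)$ is increasing and concave. It fixes $0$ and sends $1/\zeta$ to $1/(\zeta+2\theta)$. Induction on $N$ and Jensen's inequality therefore give $U_N\ge\E^*[\mathbf 1_{T\le N}/Z]$ for the chain started at any node. The root has label $1$, so the tree contains a final node with probability at least
\[
\E^*[1/Z]\ge(\E^*Z^\kappa)^{-1/\kappa}.
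\]

It remains to bound this moment. A dividing step of the chain multiplies $\theta^\kappa$ by $\gamma$ in conditional expectation. The waiting steps at size $y$ are consecutive, and together they increase $\theta^\kappa$ by at most $(\tau(y)/\alpha)^\kappa$. Distinct sizes on the chain differ by a factor of at least $2$, so at most $n$ of them lie in any interval $[y_j,ny_j)$. The total increase at waiting steps is thus at most $n\Lambda^\kappa/\alpha$. Summing increments up to time $\min\{T,N\}$ and applying Fatou's lemma,
\[
\E^*\theta_T^\kappa+(1-\gamma)\,\E^*\sum_{t<T\text{ dividing}}\theta_t^\kappa\le1+n\Lambda^\kappa/\alpha .
\]
Since $\kappa\le1$, it follows that $\E^*Z^\kappa\le2(1+n\Lambda^\kappa/\alpha)/(1-\gamma)$.

A final node thus exists with probability at least $c\min\{1,1/\Lambda\}$. By \eqref{eq:J}, this is at least a constant times $F_\kappa$. Ending the recursion at a sufficiently large depth keeps half of this probability and gives an $\alpha$-recurrence.
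\end{proof}

\section{Work Recurrences}\label{sec:work}

Tassarotti observes that $W/g$ obeys a recurrence involving a weighted average over the subproblems, and he bounds this average by a maximum. We keep the average and interpret it as the choice of one random subproblem.

\begin{proof}[Proof of Theorem~\ref{thm:work}]
Let $H(z)=W(z)/g(x)$, with $H=0$ on base cases, and put $p_i=g(X_i)/g(x)$. Define a recurrence with one call as follows. After drawing the split, choose $z'=h_i(z)$ with probability $p_i$. With the remaining probability, choose an input of size $0$. Let $T(z)=b(x)+T(z')$ be the resulting cost.

For every non-negative, non-decreasing convex function $f$, we have $\E f(H(z))\le\E f(T(z))$. Indeed, by Jensen's inequality and induction on $z$,
\begin{align*}
\E f(H(z))&\le\E f\Big(b(x)+\sum_ip_iH(h_i(z))\Big)\\
&\le\E\Big[\sum_ip_if\big(b(x)+H(h_i(z))\big)+\Big(1-\sum_ip_i\Big)f(b(x))\Big]\le\E f(T(z)).
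\end{align*}
Also $\E[\size(z')]\le m(x)$. Abbreviate $\alpha(x),u(x),b(x)$ to $\alpha,u,b$. We may assume $b>0$, since otherwise $W(z)=0$. Theorem~\ref{thm:general}, with $\varphi(y)=\psi(y)=y$ and $\mu=m$, gives $\Pr[T(z)>u+ib]\le\alpha^i$ for integers $i\ge0$. For negative $i$ this is trivial. Summing over $i\ge w-j$ and using Markov's inequality,
\[
\Pr[H(z)>u+wb]\le\frac{\E\big(T(z)-u-(w-j)b\big)_+}{jb}\le\frac{\alpha^{w-j}}{j(1-\alpha)}=\Gamma(\alpha)\alpha^w .
\]
The definition of $j$ says that $(j-1)/j<\alpha\le j/(j+1)$. On this interval $j(1-\alpha)\alpha^{j-1}$ decreases, so it is at least $(j/(j+1))^j>1/e$. Hence $\Gamma(\alpha)\le e/\alpha$. The same inequalities give $\alpha\le j(1-\alpha)<1$.

For optimality, take $d=1$, $m(y)=\alpha y$, $x=1/\alpha$ and $b=1$ on $(1,\infty)$. Let $u(y)=\lceil\log_{1/\alpha}y\rceil$ for $y>1$ and $u(y)=0$ otherwise, so that $u(x)=1$. Let $g$ equal $0$ on $[0,1]$, $1$ on $(1,x)$, and a large integer $N$ on $[x,\infty)$. Choose $\rho\in(j(1-\alpha),1)$, and then $y\in(1,\rho x)$ with $\rho/(y(1-\alpha))>j$.

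The root first waits $w-j-1$ times. With probability $\alpha/\rho$, the next call has $N$ independent children of size $\rho x$, and otherwise it has none. Each of these has, with probability $\rho/y$, a single child of size $y$, which waits a fixed large number of times and then stops. Every step satisfies \eqref{eq:hyp}.

The $N$ children appear with probability $\alpha^{w-j}/\rho$, after work $N(w-j)$. The expected work of each can be made arbitrarily close to $1+\rho/(y(1-\alpha))$, and hence greater than $1+j$. By the law of large numbers,
\[
\Pr[W>g(x)u(x)+wa(x)]=\Pr[W>N(1+w)]\longrightarrow\alpha^{w-j}/\rho\qquad(N\to\infty).
\]
Letting $\rho$ decrease to $j(1-\alpha)$ finishes the proof.
\end{proof}

\paragraph{The worst case for $\alpha$-recurrences.}
From now on $a(y)=yb(y)$, and we use the tree notation of \S\ref{sec:span}. Let $L(t)=L_0-\beta t$ be the affine function that agrees with $-\ln t$ at $1/(k+1)$ and $1/k$. Then $L_0,\beta>0$ and $L(\alpha)=\eta$. By convexity, $L(1/j)\le\ln j$ for every positive integer $j$. Define
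\[
\Phi(y)=y\big(I(y)+L_0b(y)\big)/\eta .
\]
The next lemma adapts the lower bound on the entropy of a distribution in terms of its largest atom~\cite{FM}. We must allow for lost mass and for the cutoff.

\begin{lemma}\label{lem:drift}
Every split satisfies $\Phi(x)-\sum_i\Phi(X_i)\ge a(x)L(M)/\eta$.
\end{lemma}

\begin{proof}
Both sides are linear in $b$, and $b=\int_0^\infty\mathbf 1_{b>t}\,dt$. So we may take $b$ to be the indicator of an open or closed half-line with left endpoint $c\ge1$. If it does not contain $x$, both sides vanish. Otherwise put $\chi(s)=s(L_0+\ln s)_+$. Then
\[
\eta\Phi(x)/x=\ln(x/c)+L_0,\qquad \eta\Phi(X_i)/x\le s_i\ln(x/c)+\chi(s_i).
\]
It therefore suffices to prove $\sum_i\chi(s_i)\le\beta M$.

This is clear for $M=0$. Suppose $1/(j+1)\le M\le1/j$. The function $\chi$ is convex and non-decreasing, with $\chi(0)=0$. The vector $(s_i)$ is weakly majorized by $j$ copies of $M$ followed by $1-jM$ and zeros. Hence
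\[
\sum_i\chi(s_i)\le j\chi(M)+\chi(1-jM).
\]
The right side is convex in $M$, so it is enough to compare it with $\beta M$ at $M=1/l$ for $l\in\{j,j+1\}$. There it equals $(L_0-\ln l)_+$, which is at most $\beta/l$ because $L(1/l)\le\ln l$.
\end{proof}

\begin{lemma}\label{lem:mgf}
Put $B=\beta^2/(2\eta^2(1-\alpha))$ and $\eps_0=\beta/(\eta B)$. If $\omega>0$ and $\omega a(x)\le\eps_0$, then
\[
\E e^{\omega W(z)}\le\exp\big(\omega\Phi(x)+B\omega^2a(x)^2\big).
\]
\end{lemma}

\begin{proof}
We use induction on $z$. Base cases are trivial. Put $t=\omega a(x)$, and note that $\sum a(X_i)^2\le Ma(x)^2$. By independence, the induction hypothesis and Lemma~\ref{lem:drift}, the ratio of the left side to the right side is at most
\[
\E\exp\big(t(1-L(M)/\eta)+Bt^2(M-1)\big)
=e^{-(1-\alpha)Bt^2}\,\E\exp\big((t\beta/\eta+Bt^2)(M-\alpha)\big).
\]
Since $M\in[0,1]$ and $\E M\le\alpha$, Hoeffding's lemma~\cite{Hoeffding} gives $\E e^{s(M-\alpha)}\le e^{s^2/8}$ for $s\ge0$. Here $s\le2t\beta/\eta$, so $s^2/8\le(1-\alpha)Bt^2$.
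\end{proof}

Lemma~\ref{lem:mgf} gives the right threshold but not the right rate of decay. To obtain the rate, we treat the large nodes separately.

\begin{proof}[Proof of Theorem~\ref{thm:sharpwork}]
Put $\eps=\min\{1/2,\eps_0/(2\lambda)\}$. The \emph{top} of the tree consists of the internal nodes of size greater than $\eps x$. Let $D$ be its number of levels. The sizes on a level sum to at most $x$, so the top does work at most $Da(x)$. The squared sizes at depth $t$ have expected sum at most $\alpha^tx^2$. By Markov's inequality,
\[
\Pr[D>t]\le\eps^{-2}\alpha^{t-1}\qquad\text{for all real }t.
\]

Write the work below the top as $\Phi(x)+Ya(x)$, and condition on all splits made in the top. The remaining subtrees are independent. The sizes $y$ of their roots sum to at most $x$, so $\sum\Phi(y)\le\Phi(x)$ and $\sum a(y)^2\le a(x)^2$. Each root also has $a(y)\le\eps a(x)$. Lemma~\ref{lem:mgf}, with $\omega=2\lambda/a(x)$, shows that the conditional expectation of $e^{2\lambda Y}$ is at most $C_1=e^{4B\lambda^2}$. For every real $w$,
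\begin{align*}
\Pr[W(z)>\Phi(x)+wa(x)]&\le\Pr[D+Y>w]\le C_1\,\E\min\{1,e^{-2\lambda(w-D)}\}\\
&=C_1\int_0^\infty2\lambda e^{-2\lambda t}\Pr[D>w-t]\,dt\le2C_1\eps^{-2}\alpha^{w-1}.
\end{align*}
Since $\Phi(x)=xI(x)/\eta+(L_0/\eta)a(x)$, this is the upper bound.

For the lower bound, first let every internal node divide, and call the resulting work $W'$. The expected sum of all squared sizes is at most $x^2/(1-\alpha)$, so the tree is almost surely finite. A node of size $y$ satisfies
\[
yI(y)-K\cdot\frac yK\,I(y/K)\le a(y)\ln K .
\]
Summing over the internal nodes $\nu$, with sizes $x_\nu$, gives
\[
xI(x)\le\eta W'+Z,\qquad Z=\sum_\nu a(x_\nu)(\ln K_\nu-\eta).
\]
In breadth-first order the summands of $Z$ are martingale differences, and $|\ln K-\eta|\le1$. Hence $\E Z^2\le a(x)^2/(1-\alpha)$. By Chebyshev's inequality, $W'>xI(x)/\eta-C_2a(x)$ with probability at least $3/4$, where $C_2=2/(\eta\sqrt{1-\alpha})$.

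Now let the root wait $w$ times before this process starts, where $w$ is the least non-negative integer with $w\ge(r-xI(x)/\eta)/a(x)+C_2$. The work exceeds $r$ with probability at least $\frac34\alpha^w\ge cG$. Ending the recursion at a sufficiently large depth keeps half of this probability.
\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{Quicksort.}
On a list of length $x$, remove the keys equal to a uniformly chosen pivot and partition the others. The longer part has expected length at most $3x/4$, whether or not keys repeat. This is a $3/4$-recurrence. The value $7/8$ is used in~\cite{Tas}, but we evaluate both the old and the new bounds at $3/4$.

The work toll is at most $x$, and Theorem~\ref{thm:work} gives
\[
\Pr\big[W>x\lceil\log_{4/3}x\rceil+wx\big]\le\frac{256}{81}\Big(\frac34\Big)^w .
\]
The corresponding factor in Theorem~\ref{thm:old} is $x$. Since $\eta=(\ln2)/2$, Theorem~\ref{thm:sharpwork} lowers the threshold as well:
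\[
\Pr[W>2x\log_2x+wx]\le C(3/4)^w .
\]
Theorem~\ref{thm:old} is vacuous below about $4.8\,x\log_2x$.

If partitioning is sequential, the span toll is at most $x$. Theorem~\ref{thm:span} applies with $\mu(y)=\sqrt3\,y/2$ and $v(y)=7.5y$, so
\[
\Pr[S>(7.5+w)x]\le(3/4)^w .
\]
Here Theorem~\ref{thm:old} is vacuous below order $x\log x$.

If partitioning is parallel, take $b(y)=\ln y$ for $y>1$. Then $I(x)=\frac12\ln^2x$ and $\Ent=\ln\ln x+O(1)$. For $x\ge2$, Theorem~\ref{thm:sharpspan} gives
\[
\Pr[S>w\ln x]\le C\,\frac{x}{\ln x}\Big(\frac34\Big)^w .
\]
Theorem~\ref{thm:old}, with $u(x)=\ln^2x/(2\lambda)+O(\ln x)$, gives a bound of order $x^{3/2}(3/4)^w$ for this event. Over all $3/4$-recurrences, neither the power of $x$ nor the power of $\ln x$ in our bound can be improved.

\paragraph{Height of search trees.}
Theorem~\ref{thm:general} can use more information when it is available. In a random binary search tree with $x$ keys, each subtree size is uniform on $\{0,\dots,x-1\}$. So for $p>1$, \eqref{eq:phi} holds with $\varphi(y)=y^p$ and $\alpha=2/(p+1)$. Take the unit toll, $\psi=\varphi$, $\mu(y)=\alpha^{1/p}y$ and $p=3.311$. The height then satisfies
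\[
\Pr\big[\text{height}>\lceil4.312\ln x\rceil+w\big]\le0.464^w .
\]
This estimate is classical, and its leading constant agrees, up to rounding, with the true one found by Devroye~\cite{Devroye}. It shows that the general theorem can reach the correct constant.

\section{Conclusion and Related Work}\label{sec:related}

We have replaced the factor $g(x)$ in Theorem~\ref{thm:old} by $1$ for the span, with a modified threshold, and by the optimal constant for the work. For $\alpha$-recurrences we have found the worst tail of the work up to constant factors, and that of the span when $\alpha<3/4$. For $\alpha\ge3/4$ and tolls of unbounded entropy, we have not determined the span tail up to a constant factor.

Our lower bounds concern the whole class of recurrences. They use splits that depend on more than the size, and subproblems as large as their parents. A particular algorithm can have much thinner tails, as McDiarmid and Hayward~\cite{MH} show for quicksort.

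The framework is due to Karp~\cite{Karp}. The hypotheses \eqref{eq:hyp} and the normalization $W/g$ are due to Tassarotti~\cite{Tas}, and Tassarotti and Harper~\cite{TH} mechanized bounds of this kind. Karpinski and Zimmermann~\cite{KZ} made an earlier study of several calls. Chaudhuri and Dubhashi~\cite{CD} dropped the monotonicity of $m(x)/x$ for one call, at the cost of a weaker bound.

Wang et al.~\cite{Wang} and Sun et al.~\cite{Sun} construct exponential supermartingales for additive recurrences, and Lemma~\ref{lem:mgf} is an induction of the same type. Zhou, Wang and Reps~\cite{ZWR} compute certified moment bounds for a given finite cost expression, which may contain maxima. Zhang~\cite{Zhang} obtains precise height estimates for split trees with a fixed split law. These works analyze a specified random process, whereas our bounds are uniform over the split laws that the hypotheses allow.

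Several of our tools come from the study of random trees. Sums of powers of subproblem sizes are the usual first-moment device for heights; see~\cite{Devroye,Zhang}. The variable $\Psi$ is a discounted tree sum. A\"id\'ekon, Hu and Shi~\cite{AHS} study the boundedness of such sums for branching random walks with a fixed law. Following one reweighted path is the spine method of Lyons, Pemantle and Peres~\cite{LPP}, and our recursion for $U_N$ is modeled on Lyons's comparison of percolation with conductance~\cite{Lyons}. The convexity argument behind $\Gamma$ parallels the factor $e$ needed to combine $p$-values by their geometric mean~\cite{VW}. The entropy inequality behind Lemma~\ref{lem:drift} is due to Kovalevsky and to Tebbe and Dwyer; see Feder and Merhav~\cite{FM}.

\begin{thebibliography}{99}

\bibitem{AHS} E.~A\"id\'ekon, Y.~Hu and Z.~Shi. Boundedness of discounted tree sums. arXiv:2409.01048, 2024.

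\bibitem{CD} S.~Chaudhuri and D.~Dubhashi. Probabilistic recurrence relations revisited. \emph{Theor. Comput. Sci.}, 181(1):45--56, 1997.

\bibitem{Devroye} L.~Devroye. A note on the height of binary search trees. \emph{J. ACM}, 33(3):489--498, 1986.

\bibitem{FM} M.~Feder and N.~Merhav. Relations between entropy and error probability. \emph{IEEE Trans. Inform. Theory}, 40(1):253--259, 1994.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{Karp} R.~M. Karp. Probabilistic recurrence relations. \emph{J. ACM}, 41(6):1136--1150, 1994.

\bibitem{KZ} M.~Karpinski and W.~Zimmermann. Probabilistic recurrence relations for parallel divide-and-conquer algorithms. Technical Report TR-91-067, ICSI, 1991.

\bibitem{Lyons} R.~Lyons. Random walks, capacity and percolation on trees. \emph{Ann. Probab.}, 20(4):2043--2088, 1992.

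\bibitem{LPP} R.~Lyons, R.~Pemantle and Y.~Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Ann. Probab.}, 23(3):1125--1138, 1995.

\bibitem{MH} C.~McDiarmid and R.~Hayward. Large deviations for Quicksort. \emph{J. Algorithms}, 21(3):476--507, 1996.

\bibitem{Sun} Y.~Sun, H.~Fu, K.~Chatterjee and A.~K. Goharshady. Automated tail bound analysis for probabilistic recurrence relations. In \emph{Computer Aided Verification}, 2023. arXiv:2305.15104.

\bibitem{Tas} J.~Tassarotti. Probabilistic recurrence relations for work and span of parallel algorithms. arXiv:1704.02061, 2017.

\bibitem{TH} J.~Tassarotti and R.~Harper. Verified tail bounds for randomized programs. In \emph{Interactive Theorem Proving}, 2018.

\bibitem{Ville} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem{VW} V.~Vovk and R.~Wang. Combining $p$-values via averaging. \emph{Biometrika}, 107(4):791--808, 2020.

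\bibitem{Wang} J.~Wang, Y.~Sun, H.~Fu, M.~Huang, A.~K. Goharshady and K.~Chatterjee. Concentration-bound analysis for probabilistic programs and probabilistic recurrence relations. arXiv:2008.00425, 2020.

\bibitem{Zhang} S.~Zhang. Height and diameter of split trees with an application to Plancherel trees. arXiv:2604.25877, 2026.

\bibitem{ZWR} C.~Zhou, D.~Wang and T.~Reps. The best of times, the worst of times: Moment-based analysis of probabilistic cost structures. arXiv:2607.25361, 2026.

\end{thebibliography}
\end{document}
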